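# A Short Proof of the Myhill-Nerode Theorem for Register Automata over Strongly Extendable Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the symbolic Myhill-Nerode theorem of Cassel, Howar, Jonsson, and Steffen. It states that, over a strongly extendable theory, a data language is accepted by a register automaton if a canonical tree oracle induces a Nerode equivalence of finite index. Our proof applies to theories with finitely or countably many relations. Locations are symbolic residuals, and correctness is expressed by a single equation. The proof needs only one of the three canonicity conditions, does not require the guards of the oracle to stabilize, and yields a deterministic automaton. For uncountably many relations, we obtain the theorem only under the stabilization property on which the original proof also relies.

## 1. Introduction

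Register automata describe components whose control flow depends on data. They store input values in registers and compare them with later inputs, using the relations of a *theory*. The learning algorithm $SL^*$ of Cassel et al. [CHJS16] infers such automata with the help of a *tree oracle*, which describes the continuations of a prefix by a decision tree. Two prefixes are Nerode equivalent if their trees agree up to a renaming of registers. The algorithm is founded on Theorem 6.3 of [CHJS16], by which a language with finitely many equivalence classes is accepted by a register automaton.

The original proof first chooses a depth beyond which the initial guards of the trees no longer change. It builds an automaton along a spanning tree of representative words, and attaches a second family of representative words to the locations of a large decision tree. It then matches runs of the automaton with runs of that tree, maintaining a bijection between registers at each position.

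**Contribution.** We present a proof that needs none of these steps. To a prefix $w$ and a tuple $a$ of stored values we assign a symbolic residual $P(w,a)$, called a *profile*, and we use profiles as locations. After three short lemmas, correctness reduces to the classical invariant: the location reached by a word is its residual. No result of [CHJS16] is used in the proof.

We keep the hypotheses of the original theorem, and assume that the set of relations is finite or countable. This includes every strongly extendable theory considered in [CHJS16]. The original statement puts no bound on the number of relations, but its proof needs the guards to stabilize, which does not follow from its hypotheses (Example 5.1). A separate short argument covers arbitrary sets of relations when the guards do stabilize. We thus cover every case to which the original argument applies. Uncountably many relations without stabilization are covered by neither proof.

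**Related work.** Myhill-Nerode theorems for data languages were given by Francez and Kaminski [FK03] for equality, and by Benedikt, Ley, and Puppis [BLP10] for equality and dense orders. The latter compare suffixes relative to the *memorable* values of a prefix, and our profiles are a variant of this idea. Bojańczyk, Klin, and Lasota [BKL14] prove a Myhill-Nerode theorem for nominal sets. Our single-valued profiles correspond to their notion of support. Their representation of automata by registers assumes least supports. We make no such assumption, and instead select the stored values by the pigeonhole argument of König's lemma. The trees to which we apply this argument also appear in the proof in [CHJS16].

Vaandrager and Midya [VM20] prove a Myhill-Nerode theorem for symbolic traces, which record guards in addition to inputs. They also point out that extendability is a back-and-forth property in the sense of model theory. Successors of $SL^*$ are developed in [DFH+24] and, for the theory of equality, in [FJST26].

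**Outline.** Section 2 explains the idea on an example, and Section 3 collects the definitions. The proof is in Section 4. Section 5, on which the proof does not depend, discusses stabilization. We conclude in Section 6.

## 2. Main Ideas

A register automaton sees a suffix only through the relations among the suffix values and the stored values. We therefore describe a prefix by a table, which lists each pattern of such relations together with the verdict of the language.

**Example (Records).** Over $\langle\mathbb Q,\{<\}\rangle$, consider the nonempty words whose last value exceeds all earlier ones. Let $w=\alpha(3)\alpha(7)\alpha(5)$. If we store $7$, then each pattern has one verdict. The prefix $\alpha(2)\alpha(1)$ with stored value $2$ has the same table, so the two prefixes can share a location. If we instead store $5$ after $w$, then the suffixes $\alpha(6)$ and $\alpha(8)$ have the same pattern but different verdicts. □

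The proof rests on three observations. Extendability lets us compute the next table from the current one. Finite index leaves only finitely many tables. Finally, the oracle's trees for the empty prefix tell us what to store: values that are kept by infinitely many of these trees suffice for suffixes of every length.

## 3. Theories, Register Automata, and Tree Oracles

In this section, we recall the setting of [CHJS16] and note four elementary facts.

**Theories and data languages.** A *theory* $\langle\mathcal D,\mathcal R\rangle$ consists of a set of data values and a set of relations on it. We fix a finite nonempty set $\Sigma$ of *actions*. A *data word* is a sequence of symbols $\alpha(d)$ with $\alpha\in\Sigma$ and $d\in\mathcal D$. Its sequence of actions is denoted $Acts(w)$.

We write $w\approx w'$ if $Acts(w)=Acts(w')$ and the relations of $\mathcal R$ hold at the same positions in both words. The class of $w$ is denoted $[w]$. A *data language* is a map $\mathcal L$ from data words to $\{+,-\}$ that is constant on classes. The theory is *strongly extendable* if, whenever $w\approx w'$, for each symbol $\alpha(d)$ there is a $d'$ with $w\alpha(d)\approx w'\alpha(d')$.

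We regard a tuple of data values as a data word in which all symbols carry one fixed action $\alpha_0$. For a list $\pi$ of positions in a tuple $a$, we let $a\pi$ be the tuple of entries at these positions.

**Definition 3.1 (Register automaton).** A *register automaton* (RA) has finitely many locations, one of which is initial. Each location has a label in $\{+,-\}$ and a finite set of registers from $x_1,x_2,\dots$. There are finitely many transitions, each with a source, a target, an action, and

- a *guard*, which is a conjunction of literals (negated or unnegated relations) over the source registers and the input parameter $p$, and
- an *assignment*, which fills each target register from a source register or from $p$.

If a location has $\alpha$-transitions, then the disjunction of their guards must be true. □

A *state* $\langle l,a\rangle$ consists of a location and the tuple of its register contents. Runs are defined as usual, and the *verdict* of a run is the label of its last location. An RA is *simple* (an SRA) if its initial location has no registers, and each data word has at least one run, with all its runs giving the same verdict. It is *deterministic* if in each state exactly one transition is enabled for each symbol.

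We will use the following facts.

- **(A)** The relation $\approx$ is preserved when positions are deleted, repeated, reordered, or given other actions, in the same way on both sides.
- **(B)** In a strongly extendable theory, if $w\approx w'$, then for each $v$ there is a $v'$ with $wv\approx w'v'$.
- **(C)** Let $av\approx a'v'$ with $|a|=|a'|$. The transitions of a run over $v$ from $\langle l,a\rangle$ also form a run over $v'$ from $\langle l,a'\rangle$.

Fact (A) is immediate, and (B) follows by induction on $|v|$. Fact (C) holds because each guard on the run tests relations among fixed positions of $av$.

**Tree oracles.** For a data word $u$ with values $d_1,\dots,d_k$, let $\nu_u$ be the valuation $x_i\mapsto d_i$. Let $V\subseteq\Sigma^*$ be finite. A *$(u,V)$-tree* is a tree-shaped RA whose root registers are among $x_1,\dots,x_k$, and which has a run from $\nu_u$ over each $v$ with $Acts(v)\in V$. The $j$th transition on a path may store $p$ in $x_{k+j}$, and every other register of its target keeps its previous value.

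Two trees are *isomorphic* if they agree up to names of locations and equivalence of guards. We write $\mathcal T\simeq_\gamma\mathcal T'$ if they become isomorphic under a renaming of registers that agrees with $\gamma$ at the root. The guards of transitions from the root are called *initial*.

**Definition 3.2 (Canonical tree oracle).** A *tree oracle* $\mathcal O$ returns, for each data language $\mathcal L$ and all $u$ and $V$, a $(u,V)$-tree $\mathcal O_{\mathcal L}(u,V)$. Each run of this tree from $\nu_u$ over a word $v$ with $Acts(v)\in V$ must have verdict $\mathcal L(uv)$. The oracle is *canonical* if it also satisfies the following conditions, in which $\mathsf d_u^g$ is a fixed representative value that satisfies $g$ under $\nu_u$.

1. An $\alpha$-transition with guard $g$ from the root of $\mathcal O_{\mathcal L}(u,V)$ leads to a subtree isomorphic to $\mathcal O_{\mathcal L}(u\alpha(\mathsf d_u^g),\{s:\alpha s\in V\})$.
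2. If $V\subseteq V'$ and $\mathcal O_{\mathcal L}(u,V')\simeq_\gamma\mathcal O_{\mathcal L}(u',V')$, then $\mathcal O_{\mathcal L}(u,V)\simeq_\gamma\mathcal O_{\mathcal L}(u',V)$.
3. If $V\subseteq V'$, then each root register of $\mathcal O_{\mathcal L}(u,V)$ is one of $\mathcal O_{\mathcal L}(u,V')$. Moreover, each initial $\alpha$-guard $g$ of the first tree is implied under $\nu_u$ by an initial $\alpha$-guard of the second that $\mathsf d_u^g$ satisfies. □

Our proofs use only Condition 1. If $\mathcal R$ is finite or countable and a tree oracle exists, we also have the following fact.

- **(D)** For each $m$, there are finitely many classes of $m$-tuples, and each is defined by a conjunction of literals.

For finite $\mathcal R$ this is obvious. For countable $\mathcal R$, note that each union $S$ of classes of $m$-tuples is a data language, which can be recovered from $\mathcal O_S(\epsilon,\{\alpha_0^m\})$. There are only countably many trees up to names of locations, whereas infinitely many classes would have uncountably many unions. So the number of classes is finite. To define one of them, conjoin literals that separate it from each of the others.

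**Definition 3.3 (Nerode equivalence).** We write $u\equiv^\gamma u'$ if $\gamma$ is a bijection between a subset of $\{x_1,\dots,x_{|u|}\}$ and a subset of $\{x_1,\dots,x_{|u'|}\}$ such that $\mathcal O_{\mathcal L}(u,V)\simeq_\gamma\mathcal O_{\mathcal L}(u',V)$ for all $V$. The words are *Nerode equivalent* if there is such a $\gamma$. The language $\mathcal L$ is *regular* with respect to $\mathcal O$ if this equivalence has finite index. □

## 4. Nerode Equivalence and Automata

In this section, we prove the theorem. We fix a strongly extendable theory with finitely or countably many relations, a canonical tree oracle $\mathcal O$, and a language $\mathcal L$ that is regular with respect to $\mathcal O$.

Let $U$ contain one word from each Nerode class, and let $r$ be the greatest length of a word in $U$. Up to renaming, each tree $\mathcal O_{\mathcal L}(w,V)$ is a tree for a word in $U$. It therefore has at most $r$ root registers.

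**Definition 4.1 (Profile).** The *profile* of a data word $w$ and a tuple $a$ is
$$P(w,a)=\{\,([av],\ \mathcal L(wv)) : v \text{ is a data word}\,\}.$$
A set of such pairs is *single-valued* if no class occurs in it with both signs. □

Intuitively, $P(w,a)$ is the table of Section 2. It determines $[a]$ and $\mathcal L(w)$, since $v=\epsilon$ contributes the only pair whose class has minimal length.

**Lemma 4.2 (Transfer).** Let $b,b',a,a'$ be tuples with $|b|=|b'|$ and $|a|=|a'|$, and let $y,y'$ be data words. If $P(w,b)\cup P(w',b')$ is single-valued and $bay\approx b'a'y'$, then $P(wy,a)=P(w'y',a')$.

*Proof.* Given $v$, use (B) to find $v'$ with $bayv\approx b'a'y'v'$. By (A), we have $av\approx a'v'$ and $byv\approx b'y'v'$. By single-valuedness, the latter gives $\mathcal L(wyv)=\mathcal L(w'y'v')$. Hence the pair that $v$ contributes to $P(wy,a)$ lies in $P(w'y',a')$. The other inclusion is symmetric. □

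**Lemma 4.3.** There are finitely many profiles $P(w,a)$ with $|a|\le r$.

*Proof.* For each $w$, fix $u\in U$ and $\gamma$ with $u\equiv^\gamma w$. Let $b_w$ list the values $\nu_w(\gamma(x))$, where $x$ ranges over the registers that occur at the root of some $\mathcal O_{\mathcal L}(u,V)$. Then $|b_w|\le r$, and the tree $\mathcal O_{\mathcal L}(u,\{Acts(v)\})$, started with the values $b_w$, gives $v$ the verdict $\mathcal L(wv)$.

If $w$ and $w'$ have the same $u$ and $b_wv\approx b_{w'}v'$, then (C) applied to this tree gives $\mathcal L(wv)=\mathcal L(w'v')$. So the union of the profiles $P(w,b_w)$ over all $w$ with the same $u$ is single-valued. By Lemma 4.2 with $y=y'=\epsilon$, the profile $P(w,a)$ is determined by $u$ and $[b_wa]$. By (D), there are finitely many possibilities. □

It remains to decide which values to store. Let $\mathcal T_n=\mathcal O_{\mathcal L}(\epsilon,\Sigma^{\le n})$.

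**Definition 4.4 (Persistent pair).** A pair $(w,a)$ is *persistent* if, for infinitely many $n$, the tree $\mathcal T_n$ has a run over $w$ that ends with register contents $a$. □

**Lemma 4.5.** Let $(w,a)$ be persistent. Then

1. $|a|\le r$,
2. $P(w,a)$ is single-valued, and
3. for each symbol $\alpha(d)$, there is a list $\pi$ such that $(w\alpha(d),(ad)\pi)$ is persistent.

*Proof.* By Condition 1 and induction on $i\le n$, each subtree of $\mathcal T_n$ at depth $i$ is isomorphic to some $\mathcal O_{\mathcal L}(u,\Sigma^{\le n-i})$. Its root thus has at most $r$ registers, which gives (1). If $i<n$, its root also has transitions for every action, with exhaustive guards. So each run of $\mathcal T_n$ of length less than $n$ can be continued by any symbol.

For (2), let $av\approx av'$. Take $n\ge|wv|$ and a run of $\mathcal T_n$ over $w$ that ends with $a$, and continue it over $v$. By (C), the same transitions continue it over $v'$. Hence $\mathcal L(wv)=\mathcal L(wv')$.

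For (3), take such a run over $w$ for infinitely many $n>|w|$, and continue each by $\alpha(d)$. Each then ends with contents $(ad)\pi$, for a list $\pi$ of at most $r$ positions. There are finitely many such lists, so one of them occurs for infinitely many $n$. □

**Theorem 4.6 (Myhill-Nerode).** Assume a strongly extendable theory with finitely or countably many relations, and let $\mathcal O$ be a canonical tree oracle for it. If a data language $\mathcal L$ is regular with respect to $\mathcal O$, then it is accepted by a deterministic SRA.

*Proof.* The locations are the profiles of persistent pairs. By Lemmas 4.3 and 4.5(1), there are finitely many. The pair of $\epsilon$ and the empty tuple is persistent, and its profile is the initial location.

For each location $K$, fix a persistent pair $(s,a)$ with $K=P(s,a)$. We give $K$ the label $\mathcal L(s)$ and $|a|$ registers. For each action $\alpha$ and each class $\tau$ of $(|a|+1)$-tuples, $K$ has one $\alpha$-transition. Its guard, provided by (D), says that the registers followed by $p$ form a tuple in $\tau$.

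- If $\tau=[ad]$ for some $d$, fix such a $d$ and take $\pi$ from Lemma 4.5(3). The transition has assignment $\pi$ and target $P(s\alpha(d),(ad)\pi)$.
- Otherwise, the transition is a loop that leaves the registers unchanged.

This is a deterministic SRA. We claim that if its run over $w$ ends in the state $\langle K,c\rangle$, then
$$K=P(w,c).\tag{$*$}$$

The claim holds for $w=\epsilon$. Suppose that it holds for $w$, and that the next symbol is $\alpha(e)$. Let $(s,a)$ be the pair fixed for $K$. From $P(s,a)=P(w,c)$ we get $a\approx c$, so by (B) the class $\tau=[ce]$ falls under the first case. Let $d$ and $\pi$ be those fixed for $\alpha$ and $\tau$. From $ad\approx ce$ and (A), we obtain
$$a\cdot(ad)\pi\cdot\alpha(d)\ \approx\ c\cdot(ce)\pi\cdot\alpha(e).$$
The set $P(s,a)\cup P(w,c)=K$ is single-valued by Lemma 4.5(2). Lemma 4.2 therefore gives
$$P(s\alpha(d),(ad)\pi)=P(w\alpha(e),(ce)\pi).$$
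The left-hand side is the new location, and $(ce)\pi$ is the new register tuple. This proves $(*)$.

Finally, $P(s,a)=P(w,c)$ implies $\mathcal L(s)=\mathcal L(w)$, so the run over $w$ has verdict $\mathcal L(w)$. □

## 5. Stabilization of Guards

In this section, we examine the first step of the original proof. Say that $\mathcal O$ *stabilizes* on $\mathcal L$ if there is a $k$ such that, for each $u$, the root registers and the initial guards for each action of $\mathcal O_{\mathcal L}(u,\Sigma^{\le n})$ are the same for all $n\ge k$. The proof in [CHJS16] infers a property that implies this from regularity and Condition 3. However, Condition 3 compares guards only under $\nu_u$.

**Example 5.1.** Consider $\langle\mathbb N,\{=\}\rangle$ with one action, and let $\mathcal L$ contain all words. Each canonicity condition concerns one language at a time, so we may take a canonical oracle and redefine its answers for $\mathcal L$ alone.

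All locations are accepting. The root of $\mathcal O_{\mathcal L}(u,V)$ has a register $x$ for the last value of $u$ and a register $y$ for the most recent different value, insofar as these values exist. Let $m$ be the greatest length of a sequence in $V$. If $m\ge1$, the initial guards are *true* when there is no register, and $p=x$ and $p\ne x$ when there is one. When there are two, the guards are

- $p=x$, $\quad p=y\wedge p\ne x$, $\quad p\ne x\wedge p\ne y$, if $m$ is even, and
- $p=y$, $\quad p=x\wedge p\ne y$, $\quad p\ne x\wedge p\ne y$, if $m$ is odd.

The subtrees are determined by Condition 1. Condition 3 holds because the two lists agree under $\nu_u$. An isomorphism between trees that have transitions must match $x$ with $x$ and $y$ with $y$, and this matching works for every $V$. Hence Condition 2 holds. There are three Nerode classes, for words with zero, one, or more distinct values. Yet the initial guards do not stabilize. □

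The example concerns only what follows from the general conditions, and not the particular oracles constructed in [CHJS16]. When the guards do stabilize, the number of relations plays no role. The automaton below is essentially that of [CHJS16], with a direct induction in place of their matching of runs.

**Proposition 5.2.** Assume a strongly extendable theory with any set of relations. If $\mathcal L$ is regular with respect to a canonical tree oracle $\mathcal O$ that stabilizes on $\mathcal L$, then an SRA accepts $\mathcal L$.

*Proof.* The locations form a set $U$ of representatives of the Nerode classes, with $\epsilon\in U$ as the initial one. Location $u$ has the label $\mathcal L(u)$ and the root registers of $\mathcal O_{\mathcal L}(u,\Sigma^{\le k})$. For each initial $\alpha$-guard $g$ of $\mathcal O_{\mathcal L}(u,\Sigma^{\le k+1})$, choose $u'\in U$ and $\gamma$ with $u\alpha(\mathsf d_u^g)\equiv^\gamma u'$. Add an $\alpha$-transition from $u$ to $u'$ with guard $g$. It fills each register $x$ of $u'$ from $\gamma^{-1}(x)$, where $x_{|u|+1}$ is read as $p$.

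Let $n\ge k$. By stabilization and Condition 1, the tree $\mathcal O_{\mathcal L}(u,\Sigma^{\le n+1})$ consists of a root labeled $\mathcal L(u)$ with these transitions, leading to the trees $\mathcal O_{\mathcal L}(u',\Sigma^{\le n})$, up to a renaming of registers below the root. By induction on $|v|$, for all $u\in U$ and all register contents $c$, the runs over $v$ from $\langle u,c\rangle$ have the same set of verdicts as the runs of $\mathcal O_{\mathcal L}(u,\Sigma^{\le k+|v|})$ over $v$ from $c$. For $u=\epsilon$, this set is $\{\mathcal L(v)\}$. □

## 6. Conclusions

For strongly extendable theories with finitely or countably many relations, we have proved the symbolic Myhill-Nerode theorem by taking residuals as locations. The tree oracle enters the argument of Section 4 in two places: finite index bounds the number of profiles, and Condition 1 provides a bounded set of values to store.

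The resulting automaton is deterministic, but it may have more locations than there are Nerode classes, and we do not give a procedure for computing it. We have not addressed the query complexity of $SL^*$, or the extension to weakly extendable theories outlined in [CHJS16]. We leave open whether the theorem holds for uncountably many relations without stabilization.
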